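\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Cc{\mathcal{C}}
\def\Lc{\mathcal{L}}
\def\Sc{\mathcal{S}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\cl{\mathrm{cl}}
\newcommand{\step}[1]{\smallskip\noindent\textit{Step #1:}}

\title{Liquidation of an indivisible asset with correlated investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor chooses when to sell an indivisible asset, and meanwhile trades a local martingale having constant correlation $\rho$ with it. She may also take independent fair gambles. For $\rho=0$, Henderson and Hobson showed that lotteries can be optimal despite risk aversion, and Fabre, Royer and Touzi identified the value function as a separately concave envelope. We treat every $0<|\rho|<1$. The asset price is a scalar diffusion tending to zero in the long run, the utility is $C^1$ and strictly concave with vanishing marginal utility at infinity, and the positive parts of the attainable utilities are uniformly integrable. We prove that the value function is strictly concave in wealth and that, in natural scale, it is real analytic on the continuation region. An optimal strategy exists in feedback form. It uses no gamble, and its position has the sign of $-\rho$ until the sale. No optimal wealth process jumps. The proof rests on an interior regularity theorem for the degenerate equation $v_{xx}v_{zz}=\rho^2v_{xz}^2$, which also arises in Gaussian noise stability.
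\end{abstract}

\section{Introduction}

We study a mixed problem of optimal stopping and stochastic control from the theory of real options. An investor owns an indivisible asset and chooses when to sell it. Until then she trades a security whose price is a local martingale. She maximizes the expected utility of her total wealth at the time of the sale.

Henderson and Hobson \cite{hh} solved this problem for a power utility, a geometric Brownian motion and an uncorrelated security. For some parameters, the value function is affine in wealth on an open set and the optimal wealth process jumps: the risk averse investor takes lotteries. See also \cite{hh2}. Fabre, Royer and Touzi \cite{frt} kept the zero correlation, and allowed for a general utility and a general scalar diffusion. They showed that the value function, in natural scale, is the smallest majorant of the utility which is concave in each variable.

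When the security is correlated with the asset, the problem was solved by Evans, Henderson and Hobson \cite{ehh} for power utility, and by Henderson \cite{h} for exponential utility. Both papers take a geometric Brownian motion, and both allow for a risk premium, which we do not. In each of them a symmetry reduces the dynamic programming equation to an ordinary differential equation. Without symmetry, one faces an obstacle problem in two variables for a degenerate fully nonlinear operator. The general theory of degenerate Bellman equations gives bounded second derivatives for smooth data, see Zhou \cite{z} and the references there. This is not enough to define a feedback strategy, whose denominator is the second derivative in wealth. To our knowledge, it was not known whether the value function is smooth, whether an optimal trading strategy exists, or whether lotteries remain necessary for some utilities and diffusions.

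We answer these questions for every constant correlation $0<|\rho|<1$. Our hypotheses, (A1)--(A3) below, are that the price tends to zero in the long run, that the utility is $C^1$ and strictly concave with $U'(\infty)=0$, and a uniform integrability condition. They cover the whole nondegenerate range of parameters of \cite{hh}. We show that the value function is strictly concave in wealth, and real analytic in natural scale on the continuation region. We deduce an optimal feedback strategy which always hedges and never gambles, and we show that no optimal wealth process has a jump. Thus, in this model, the lotteries of \cite{hh} occur only at $\rho=0$. As $\rho\to0$, the value obtained by hedging converges to the value obtained by gambling.

In the continuation region, the dynamic programming equation is
\begin{equation}\label{pde}
v_{xx}v_{zz}=\rho^2v_{xz}^2,\qquad v_{xx}\le0,\quad v_{zz}\le0 .
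\end{equation}
This equation is known in Gaussian analysis. The corresponding inequality underlies the proof of Borell's noise stability theorem by Mossel and Neeman \cite{mn}, and we borrow the name $\rho$-concavity from Ledoux \cite{l}. Ivanisvili and Volberg \cite{iv} linearized \eqref{pde} locally, assuming that the solution is smooth and nondegenerate. We prove that every viscosity solution which is strictly concave in each variable is analytic, with nonvanishing second derivatives.

The argument has three parts. First, the mixed derivative of every solution is locally bounded. We obtain this by a maximum principle computation in the manner of Bernstein and Pogorelov. Second, the Legendre transform in one variable maps \eqref{pde} to the same equation with parameter $\sqrt{1-\rho^2}$. This transform is classical for the Monge--Amp\`ere equation and in portfolio choice; a related one-dimensional duality is used by Bayraktar and Young \cite{by}. Applied to the two transforms, our estimate bounds the optimal position away from zero and infinity, so the equation becomes uniformly elliptic. Third, we show that the value function is not affine on any horizontal or vertical segment, by comparing it near the end of such a segment with a reflected copy of itself.

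Section \ref{sect:formulation} sets up the model and Section \ref{sect:main} states the results. Section \ref{sect:value} identifies the value function, Section \ref{sect:reg} proves its regularity, and Section \ref{sect:strategy} deals with optimal strategies. The Appendix checks the hypotheses for utilities of power growth.

\section{Problem formulation}\label{sect:formulation}

Let $(\Omega,\mathcal F,\F,\P)$ satisfy the usual conditions and carry two $\F$-Brownian motions $B$ and $W$ with $[B,W]_t=\rho t$, where $|\rho|<1$. As in \cite{frt}, the price of the indivisible asset solves
$$
dY_t=Y_t\big[\mu(Y_t)dt+\sigma(Y_t)dB_t\big],\qquad Y_0=y>0,
$$
with $\mu,\sigma$ bounded and locally Lipschitz on $(0,\infty)$, and $\sigma>0$. Let $S$ be a scale function of $Y$. It is of class $C^2$, with $S'>0$. We assume:
\begin{itemize}
\item[(A1)] $S(0+)>-\infty$ and $S(\infty)=\infty$. Equivalently, $Y_t\to0$ a.s.
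\end{itemize}
We normalize $S(0+)=0$ and set $R:=S^{-1}$, with $R(0)=0$. The process $Z:=S(Y)$ satisfies $dZ_t=\tilde\sigma(Z_t)dB_t$ for a positive locally Lipschitz function $\tilde\sigma$.

The investor's liquid wealth is
\begin{equation}\label{wealth}
X_t=x+\int_0^t\phi_s\,dW_s+N_t .
\end{equation}
Here $\phi$ is progressively measurable and $\int_0^t\phi_s^2ds<\infty$ for all $t$. It is her position in the traded security, in units of volatility. The process $N$ is a c\`adl\`ag local martingale with $N_0=0$ and $[N,B]=[N,W]=0$. It collects her fair gambles, if the filtration supports any. For $\rho=0$, \eqref{wealth} describes all local martingales starting from $x$ with $[X,B]=0$.

For $x+y>0$, let $\Sc(x,y)$ be the set of pairs $(X,\tau)$, with $X$ as in \eqref{wealth} and $\tau$ a stopping time with values in $[0,\infty]$, such that $(X+Y)_{\cdot\wedge\tau}\ge0$. As in \cite{hh}, the asset need never be sold, and $Y_\infty=0$. The limit $X_\tau$ exists on $\{\tau=\infty\}$. Indeed $\sup_tY_t<\infty$, and $X_{\cdot\wedge\tau}$ is a local martingale which is bounded below until $Y$ reaches any given level. The value function is
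$$
V(x,y):=\sup_{(X,\tau)\in\Sc(x,y)}\E\big[U(X_\tau+Y_\tau)\big].
$$
Our remaining assumptions are:
\begin{itemize}
\item[(A2)] $U$ is $C^1$, increasing and strictly concave on $(0,\infty)$, with $U'(\infty)=0$ and $U(0):=U(0+)\ge-\infty$.
\item[(A3)] For some initial point $(x,y)$, the family $\{U(X_\tau+Y_\tau)^+:(X,\tau)\in\Sc(x,y)\}$ is uniformly integrable.
\end{itemize}
We shall see that (A3) then holds at every initial point.

\begin{Remark}
Condition (A3) is automatic if $U$ is bounded above. If $U$ is not, then (A1) is necessary for $V$ to be finite: when it fails, $Y$ reaches every high level with probability bounded away from zero.
\end{Remark}

\section{Main results}\label{sect:main}

\subsection{General utility function}

Following \cite{frt}, we work in the variables $(x,z)=(x,S(y))$, and set
$$
D:=\{(x,z):z>0,\ x+R(z)>0\},\qquad \bar U(x,z):=U(x+R(z)).
$$
With the position $\phi=\theta\tilde\sigma(Z)$ and no gamble, the generator of $(X,Z)$ is $\frac12\tilde\sigma^2\Lc_\theta$, where
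$$
\Lc_\theta:=\theta^2\partial_{xx}+2\rho\theta\,\partial_{xz}+\partial_{zz}.
$$
For a symmetric $2\times2$ matrix $M$, let $\Lambda_\rho(M)$ be the largest eigenvalue of
$\left(\begin{smallmatrix}M_{11}&\rho M_{12}\\ \rho M_{12}&M_{22}\end{smallmatrix}\right)$.

\begin{Definition}
A continuous function $g$ on an open subset of $\R^2$ is \emph{$\rho$-concave} if $\Lc_\theta g\le0$ in the sense of distributions for all $\theta\in\R$. It is \emph{$\rho$-extremal} if, in addition, $\Lambda_\rho(D^2\varphi)\ge0$ for every quadratic polynomial $\varphi$ which locally touches $g$ from above at some point.
\end{Definition}

The $\rho$-extremal functions are the viscosity solutions of $\Lambda_\rho(D^2g)=0$, that is, of \eqref{pde}. Our starting point is the following counterpart of the characterization in \cite{frt}.

\begin{Proposition}\label{prop:value}
Let $|\rho|<1$ and assume {\rm(A1)--(A3)}. Then $\bar U$ has a smallest $\rho$-concave majorant $v$ on $D$, and $V(x,y)=v(x,S(y))$. Setting $v=\bar U$ on $\partial D$ gives a continuous map from $\cl(D)$ to $[-\infty,\infty)$.
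\end{Proposition}

The continuation region is the open set $\Cc:=\{(x,z)\in D:v(x,z)>\bar U(x,z)\}$. We now state the regularity theorem.

\begin{Theorem}\label{thm:reg}
Let $0<|\rho|<1$ and assume {\rm(A1)--(A3)}. Then $v$ is of class $C^1$ on $D$ and strictly concave in each variable. On $\Cc$ it is real analytic, and
$$
v_{xx}<0,\qquad v_{zz}<0,\qquad v_{xz}<0,\qquad v_{xx}v_{zz}=\rho^2v_{xz}^2 .
$$
\end{Theorem}

Consequently $\theta^*:=-\rho\,v_{xz}/v_{xx}$ is analytic on $\Cc$, and $\rho\,\theta^*<0$. For $(x,S(y))\in\Cc$, let $X^*$ be the strong solution of
\begin{equation}\label{feedback}
dX^*_t=\theta^*(X^*_t,Z_t)\,\tilde\sigma(Z_t)\,dW_t,\qquad X^*_0=x,
\end{equation}
up to the time $\tau^*\le\infty$ at which $(X^*,Z)$ has left every compact subset of $\Cc$. For $(x,S(y))\notin\Cc$, set $\tau^*=0$ and $X^*=x$.

\begin{Theorem}\label{thm:opt}
Let $0<|\rho|<1$, assume {\rm(A1)--(A3)}, and let $x+y>0$.
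\begin{itemize}
\item[\rm(i)] The process $X^*$ has a finite limit at $\tau^*$. Kept constant afterwards, it satisfies $(X^*,\tau^*)\in\Sc(x,y)$ and $V(x,y)=\E[U(X^*_{\tau^*}+Y_{\tau^*})]$.
\item[\rm(ii)] If $(X,\tau)\in\Sc(x,y)$ is optimal, then a.s. $X_{\cdot\wedge\tau}$ is continuous, $\tau\ge\tau^*$, and $X=X^*$ and $N=0$ on $[0,\tau^*]$.
\end{itemize}
\end{Theorem}

In particular, the supremum is attained in the filtration of $(B,W)$, without randomization. We do not assert that the selling time is unique, nor any regularity of $\partial\Cc$.

The analytic part of Theorem \ref{thm:reg} is local, and does not involve the obstacle.

\begin{Theorem}\label{thm:pde}
Let $0<|\rho|<1$, and let $g$ be $\rho$-extremal on an open subset of $\R^2$.
\begin{itemize}
\item[\rm(i)] The distribution $g_{xz}$ is a locally bounded function.
\item[\rm(ii)] If $g$ is strictly concave in each variable, then $g$ is real analytic and $g_{xx}g_{zz}=\rho^2g_{xz}^2>0$.
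\end{itemize}
\end{Theorem}

\begin{Remark}
Strict concavity is needed in (ii), since $-|x|$ is $\rho$-extremal. Both statements fail for $|\rho|=1$, as shown by $-|x+z|^{3/2}$.
\end{Remark}

We next connect these results with the gambling of \cite{hh,frt}. We write $V_\rho$ and $(X^\rho,\tau^\rho)$ for the value and the strategy \eqref{feedback} at correlation $\rho$. For $x>0$, let $m(x,y):=\sup_\tau\E[U(x+Y_\tau)]$ be the value without trading.

\begin{Corollary}\label{cor:limit}
Assume {\rm(A1)--(A3)} for some correlation $0<|\rho_0|<1$. Then they hold for $|\rho|\le|\rho_0|$, and $V_\rho$ decreases to $V_0$ as $|\rho|\downarrow0$. If $x>0$ and $V_0(x,y)>m(x,y)$, then the hedging gain $X^\rho_{\tau^\rho}-x$ does not tend to zero in probability along any sequence $\rho\to0$.
\end{Corollary}

\subsection{Utilities of power growth}

\begin{Proposition}\label{prop:power}
Let $|\rho|<1$. Suppose that $U(w)\le C(1+w^a)$ for some $a\in[0,1)$, and that $\gamma:=\sup_y2\mu(y)/\sigma^2(y)<1-a$. Then {\rm(A1)} and {\rm(A3)} hold.
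\end{Proposition}

For a geometric Brownian motion and constant relative risk aversion $p$, this covers all $\gamma<p\wedge1$. In this range, Henderson and Hobson \cite{hh} find parameters for which $V_0>m$ and $V_0$ is affine in $x$ on a wedge. Hence Theorem \ref{thm:reg} is false for $\rho=0$.

\section{Characterizing the value function}\label{sect:value}

In this section $|\rho|<1$, the value $\rho=0$ is allowed, and (A1)--(A3) are in force. We begin with some elementary facts.

For $\theta\ne0$, the operator $\Lc_\theta$ is the Laplacian in suitable linear coordinates. A continuous function is therefore $\rho$-concave if and only if it is superharmonic for each of these operators. Equivalently, $\Lambda_\rho(D^2\varphi)\le0$ for every quadratic $\varphi$ touching it from below. Concave functions are $\rho$-concave, $\rho$-concave functions are $\rho'$-concave for $|\rho'|\le|\rho|$, and mollification preserves $\rho$-concavity. Both $\rho$-concavity and $\rho$-extremality are preserved by adding an affine function, multiplying by a positive constant, exchanging the variables, and making an invertible affine change of either variable.

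Taking $\theta=0$ and $\theta\to\infty$ shows that $\rho$-concave functions are concave in each variable. A locally bounded family of such functions is locally equi-Lipschitz. By chaining the one-dimensional inequality along horizontal and vertical segments, nonnegative separately concave functions $h$ on a connected open set satisfy
\begin{equation}\label{harnack}
\sup_Kh\le C_K\inf_Kh\qquad\text{for every compact subset }K .
\end{equation}

\subsection{Lower bound}

The next construction replaces the successive concavifications of \cite{frt}.

\begin{Lemma}\label{lem:lower}
Let $f:D\to\R$ be continuous. Let $J(P)$ be the supremum of $\E[f(X_\tau,Z_\tau)]$ over the strategies starting from $P$, with $N=0$ and $\tau<\infty$, for which $(X,Z)_{\cdot\wedge\tau}$ stays in a compact subset of $D$. If $J$ is finite at one point, then $f$ has a smallest $\rho$-concave majorant $f^\rho$, and $f^\rho\le J$.
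\end{Lemma}

\begin{proof}
Enumerate the pairs $(\theta_i,r_i)$ of rationals with $\theta_i\ne0$ and $r_i>0$. Let $E_i(P)$ be the closed disc of center $P$ and radius $r_i$ in the coordinates where $\Lc_{\theta_i}$ is the Laplacian, and let $A_ig(P)$ be the mean of $g$ on its boundary circle. Take open sets $D_n\uparrow D$ which are relatively compact in $D$. Define $f_0:=f$ and
$$
f_{n+1}(P):=f_n(P)\vee\max\{A_if_n(P):i\le n,\ E_i(P)\subset D_n\}.
$$
These functions are locally bounded and lower semicontinuous. With $\phi=\theta_i\tilde\sigma(Z)$, the process $(X,Z)$ is a time-changed Brownian motion in those coordinates. It leaves $E_i(P)$ in finite time, with uniform exit law. Selecting at each stage the first index attaining the maximum, we realize $f_n(P)$ by a strategy with at most $n$ such moves. Thus $f_n\le J$.

The increasing limit $f^\rho$ is lower semicontinuous, finite somewhere, and satisfies $f^\rho(P)\ge A_if^\rho(P)$ whenever $E_i(P)\subset D$. Since $D$ is connected, $f^\rho$ is superharmonic for each $\Lc_{\theta_i}$. So it is locally integrable, and $\Lc_\theta f^\rho\le0$ for all $\theta$. Its mollifications are separately concave, locally bounded below and bounded in $L^1_{\rm loc}$. By \eqref{harnack} they are locally bounded, hence locally equi-Lipschitz. Thus $f^\rho$ agrees a.e. with a continuous superharmonic function, and therefore everywhere. Finally, any $\rho$-concave majorant of $f$ dominates each $f_n$, by induction.
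\end{proof}

By (A3), the lemma applies to $\bar U$ and to $(\bar U-j)^+$ for $j\ge0$. We set
$$
v:=\bar U^\rho,\qquad h_j:=\big((\bar U-j)^+\big)^\rho .
$$
Condition (A3) also gives $h_j\to0$ at one point. By minimality and \eqref{harnack},
\begin{equation}\label{hj}
v\le j+h_j,\qquad h_j\to0\ \text{ pointwise on }D\text{ as }j\to\infty .
\end{equation}

\subsection{Upper bound}

\begin{Lemma}\label{lem:upper}
For $(X,\tau)\in\Sc(x,y)$ and $z=S(y)$,
$$
\E\big[(U(X_\tau+Y_\tau)-j)^+\big]\le h_j(x,z),\qquad \E\big[U(X_\tau+Y_\tau)\big]\le v(x,z).
$$
\end{Lemma}

\begin{proof}
Let $g$ be $h_j$ or $v$, and fix $\delta>0$. Let $T_n$ be the minimum of $\tau$ and the exit time of $Z$ from $(1/n,n)$. Up to $T_n$, the process $(X+\delta,Z)$ stays in $\{x+R(z)\ge\delta,\ 1/n\le z\le n\}$. For small $\eps$, the mollification $g^\eps$ is smooth and $\rho$-concave near this set, and bounded below on it uniformly in $\eps$. Define
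\begin{equation}\label{loss}
A_t:=-\frac12\int_0^t\tilde\sigma^2\Lc_{\phi_s/\tilde\sigma}\,g^\eps\,ds-\frac12\int_0^tg^\eps_{xx}\,d[N]^c_s+\sum_{s\le t}\big(g^\eps_x\,\Delta X_s-\Delta g^\eps\big),
\end{equation}
where derivatives are evaluated at $(X_{s-}+\delta,Z_s)$, and $\Delta g^\eps$ is the jump of $g^\eps(X+\delta,Z)$. Each of the three terms is nondecreasing. By It\^o's formula, $g^\eps(X+\delta,Z)+A$, stopped at $T_n$, is a local martingale bounded below. Hence
\begin{equation}\label{ito}
\E\big[g^\eps(X_{T_n}+\delta,Z_{T_n})+A_{T_n}\big]\le g^\eps(x+\delta,z).
\end{equation}
Drop $A$, and use Fatou's lemma as $\eps\to0$ and then $n\to\infty$. Since $U$ is increasing, we obtain the stated bounds with $g(x+\delta,z)$ on the right. Now let $\delta\to0$.
\end{proof}

Lemmas \ref{lem:lower} and \ref{lem:upper} give $V(x,y)=v(x,S(y))$. They also show that the value is unchanged if we allow only bounded martingales and finite stopping times. So $V_0$ is the value function of \cite{frt}.

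\subsection{Growth and boundary values}

\begin{Lemma}\label{lem:paste}
Let $f$ be as in Lemma \ref{lem:lower}, and let $O\subset D$ be open. Let $\psi$ be continuous on $D\cap\cl(O)$ and $\rho$-concave on $O$. If $\psi\ge f$ on $O$ and $\psi\ge f^\rho$ on $D\cap\partial O$, then $\psi\ge f^\rho$ on $O$. Moreover, $v$ is $\rho$-extremal on $\Cc$.
\end{Lemma}

\begin{proof}
The function equal to $\psi\wedge f^\rho$ on $O$ and to $f^\rho$ elsewhere is a continuous majorant of $f$. It is $\rho$-concave by the pasting lemma for superharmonic functions, so it dominates $f^\rho$.

Suppose that a quadratic $\varphi$ touches $v$ from above at $P\in\Cc$, with $\Lambda_\rho(D^2\varphi)<0$. For small $\eps$ and $r$, the first statement applies to $\psi=\varphi+\eps(|\cdot-P|^2-r^2)$ on the disc of center $P$ and radius $r$. This gives $v(P)\le v(P)-\eps r^2$, which is absurd.
\end{proof}

The next lemma completes the proof of Proposition \ref{prop:value}.

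\begin{Lemma}\label{lem:boundary}
{\rm(i)} For fixed $z$, $v(x,z)/x\to0$ as $x\to\infty$. For fixed $x$, $v(x,z)/z\to0$ as $z\to\infty$.\\
{\rm(ii)} The function $v$ is strictly increasing in each variable.\\
{\rm(iii)} For $Q\in\partial D$, $v(P)\to\bar U(Q)$ as $P\to Q$.
\end{Lemma}

\begin{proof}
(i) If $h\ge0$ is concave on $(t_0,\infty)$, then $h(t)/(t-t_0)$ is nonincreasing. Apply this to $h_j$ along a horizontal or vertical line, and use \eqref{hj}.

(ii) Along each such line, $v$ is concave and dominates $\bar U$, which tends to $U(\infty)$. It is therefore enough to show that $v<U(\infty)$ when $U(\infty)$ is finite. In that case $v\le U(\infty)$. Given $K,K'>0$, Lemma \ref{lem:paste} applies on $D\cap\{z<K\}$ to the affine function
$$
\psi=U(K')+\big(U(\infty)-U(K')\big)\Big(\frac zK+\frac{x+R(K)}{K'}\Big).
$$
At a given point, $\psi<U(\infty)$ once $K>2z$ and $K'>2(x+R(K))$.

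(iii) Only the upper limit needs a proof. By (ii), $v$ is bounded above on bounded sets. Suppose first that $Q=(-R(z_0),z_0)$ with $z_0>0$, and write $w=x+R(z)$. For all $\theta$,
$$
\Lc_\theta\sqrt w\le\tfrac12R''w^{-1/2}-\tfrac14(1-\rho^2)(R')^2w^{-3/2}.
$$
So $\chi:=\sqrt w+(z-z_0)^2$ is $\rho$-concave near $Q$, and it vanishes only at $Q$. For any real $c>U(0)$, Lemma \ref{lem:paste} on a small disc about $Q$, intersected with $D$, gives $v\le c+K\chi$ for large $K$. Hence $\limsup_{P\to Q}v(P)\le c$.

Now let $Q=(x_0,0)$ with $x_0\ge0$, and fix $x_1,\eta>0$. By (i), for large $K$, Lemma \ref{lem:paste} applies on $D\cap\{z<\eta\}$ to
$$
\psi=U(x_1)+U'(x_1)\big(x+R(\eta)-x_1\big)+Kz .
$$
Letting $P\to Q$ and then $\eta\to0$, we get $\limsup_{P\to Q}v(P)\le U(x_1)$ for every $x_1>x_0$. Let $x_1\downarrow x_0$.
\end{proof}

\section{Regularity of the value function}\label{sect:reg}

From now on $0<|\rho|<1$. We use three classical results.
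\begin{itemize}
\item[(R1)] Let $F$ be a supremum of linear second order operators with constant coefficients and common ellipticity bounds. Viscosity solutions of $F(D^2u)=0$ are locally $C^{2,\alpha}$ \cite[Theorem 6.6]{cc}. The Dirichlet problem on a square, with continuous data, has a solution which is $C^2$ inside and continuous up to the boundary \cite[Theorem 17.18]{gt}.
\item[(R2)] A $C^{2,\alpha}$ solution of an analytic second order equation is real analytic, if the equation is elliptic along this solution \cite{mo}.
\item[(R3)] On a planar domain, a locally uniform limit of $K$-quasiregular maps is $K$-quasiregular, and hence constant or open \cite{r}. A $C^1$ map $\Phi$ is $K$-quasiregular if $|D\Phi|^2\le K\det D\Phi$.
\end{itemize}

We also need a comparison principle.

\begin{Lemma}\label{lem:comp}
Let $O$ be bounded and open, and let $g,\psi$ be continuous on $\cl(O)$. If $g$ is $\rho$-extremal on $O$, $\psi$ is $\rho$-concave on $O$, and $g\le\psi$ on $\partial O$, then $g\le\psi$ on $O$.
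\end{Lemma}

\begin{proof}
Otherwise, for small $\eta>0$ and a fine enough mollification $\psi^\eps$, the function $g-\psi^\eps+\eta|\cdot|^2$ has an interior local maximum. Since $\Lambda_\rho(D^2\psi^\eps-2\eta I)\le-2\eta$, this contradicts the extremality of $g$.
\end{proof}

\subsection{An interior bound for the mixed derivative}

\begin{proof}[Proof of Theorem \ref{thm:pde}{\rm(i)}]
After rescaling, $g$ is $\rho$-extremal and $\frac14$-Lipschitz near the square $\Pi=[-1,1]^2$. We bound $g_{xz}$ near the origin.

\step1 We approximate $g$ by solutions of uniformly elliptic equations. Let $\hat g$ be a mollification of $g$, and take $\eps\in(0,\frac12)$ with $\eps\sup_\Pi|D^2\hat g|\le\frac14$. Set
$$
F_\eps(M):=\Lambda_\rho\begin{pmatrix}M_{11}+\eps M_{22}&M_{12}\\ M_{12}&M_{22}+\eps M_{11}\end{pmatrix}.
$$
This is the maximum, over unit vectors $(s,t)$, of $(s^2+\eps t^2)M_{11}+2\rho stM_{12}+(t^2+\eps s^2)M_{22}$, so (R1) applies. Let $u$ solve $F_\eps(D^2u)=0$ in $\Pi$, with $u=\hat g$ on $\partial\Pi$.

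Since $F_\eps(D^2\hat g)\le0$, we have $u\le\hat g$. The function
$$
\underline u:=\hat g(x,-1)-\tfrac14(1+z)-\tfrac18(1-z^2)
$$
lies below $\hat g$ and satisfies $\underline u_{zz}+\eps\underline u_{xx}\ge0$. It is thus a subsolution, and $u\ge\underline u$. Arguing in the same way on each side, we get
$$
\hat g-\tfrac34\,{\rm dist}(\cdot,\partial\Pi)\le u\le\hat g .
$$
Comparing $u$ with its translates now gives $|\nabla u|\le1$.

Let $\hat g\to g$ and $\eps\to0$. Any uniform limit of the functions $u$ is $\rho$-concave, is at most $g$, and equals $g$ on $\partial\Pi$. By Lemma \ref{lem:comp} it equals $g$. So it suffices to bound $u_{xz}$ near the origin by a constant depending only on $\rho$.

\step2 We derive a differential inequality for $\log|u_{xz}|$. Set
$$
p:=-u_{xx}-\eps u_{zz},\quad q:=-u_{zz}-\eps u_{xx},\quad r:=u_{xz},\quad a:=q+\eps p,\quad c:=p+\eps q .
$$
The equation says that $p,q\ge0$ and $pq=\rho^2r^2$. We work on the open set $\{r\ne0\}$, and define
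$$
L:=a\,\partial_{xx}+2\rho^2r\,\partial_{xz}+c\,\partial_{zz},\qquad \|\zeta\|^2:=a\zeta_1^2+c\zeta_2^2 .
$$
As $|\rho r|\le\sqrt{ac}$, the quadratic form $\Gamma$ of $L$ satisfies
$$
(1-|\rho|)\|\zeta\|^2\le\Gamma(\zeta)\le2\|\zeta\|^2 .
$$
Up to sign, $L$ is the linearization of $pq-\rho^2r^2$, so $u$ is smooth on this set by (R2). Differentiating $pq=\rho^2r^2$ once, and then in both variables, gives
$$
Lu_x=Lu_z=0,\qquad Lr=p_xq_z+p_zq_x-2\rho^2r_xr_z .
$$
Write $|r|=e^b$, $p=|\rho|e^{b+h}$ and $q=|\rho|e^{b-h}$. The last identity becomes
$$
Lr=-2\rho^2r^2h_xh_z .
$$
Next, differentiate $q-\eps p=-(1-\eps^2)u_{zz}$ in $x$, and $p-\eps q=-(1-\eps^2)u_{xx}$ in $z$:
$$
a\,h_x=(q-\eps p)b_x+(1-\eps^2)r\,b_z,\qquad c\,h_z=-(p-\eps q)b_z-(1-\eps^2)r\,b_x .
$$
Both $\sqrt a\,|h_x|$ and $\sqrt c\,|h_z|$ are therefore at most $\sqrt2\,\|\nabla b\|/|\rho|$. It follows that
\begin{equation}\label{Lb}
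Lb=\frac{Lr}r-\Gamma(\nabla b)\ge-K\|\nabla b\|^2,\qquad K:=2+\frac4{|\rho|}.
\end{equation}

\step3 We apply the maximum principle. Let
$$
G:=|\nabla u|^2\le1,\qquad H:=\|\nabla u_x\|^2+\|\nabla u_z\|^2\ge(a+c)r^2,\qquad \eta:=\tfrac14-x^2-z^2 .
$$
On the disc $\{\eta>0\}$,
$$
LG\ge2(1-|\rho|)H,\qquad \|\nabla G\|^2\le4H,
$$
$$
L\log\eta\ge-\frac{10(a+c)}{\eta^2},\qquad \|\nabla\log\eta\|^2\le\frac{4(a+c)}{\eta^2}.
$$
Set $\delta:=(1-|\rho|)/(8K)$. Unless $r$ vanishes on the disc, $\eta|r|e^{\delta G}$ has a positive interior maximum. At that point $\nabla b=-\nabla\log\eta-\delta\nabla G$, and \eqref{Lb} gives
\begin{align*}
0\ge L(b+\log\eta+\delta G)&\ge\big(2(1-|\rho|)\delta-8K\delta^2\big)H-(8K+10)\frac{a+c}{\eta^2}\\
&\ge(a+c)\Big((1-|\rho|)\delta r^2-\frac{8K+10}{\eta^2}\Big).
\end{align*}
Hence the maximum of $\eta|r|e^{\delta G}$ is bounded in terms of $\rho$ alone.
\end{proof}

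\subsection{Strict concavity implies analyticity}

\begin{proof}[Proof of Theorem \ref{thm:pde}{\rm(ii)}]
Fix a closed rectangle $I\times I'$ in the domain of $g$, and let
$$
g^*(\lambda,z):=\min_{x\in I}\{\lambda x-g(x,z)\},\qquad \lambda\in\R,\ z\in I' .
$$
By strict concavity the minimizer $\xi(\lambda,z)$ is unique and continuous, and $g^*_\lambda=\xi$. Let $O^*$ be the open set of those $(\lambda,z)$ for which $(\xi(\lambda,z),z)$ is interior to the rectangle. Inside the rectangle we have the inversion formula
\begin{equation}\label{inverse}
g(x,z)=\min_\lambda\{\lambda x-g^*(\lambda,z)\}.
\end{equation}

\step1 We show that $g^*$ is $\bar\rho$-extremal on $O^*$, where $\bar\rho:=\sqrt{1-\rho^2}$. Let $\psi$ be quadratic, with Hessian $H$ and $H_{11}<0$. Then $\psi^*(x,z):=\min_\lambda\{\lambda x-\psi(\lambda,z)\}$ is quadratic, and its Hessian $M$ is given by
$$
M_{11}=\frac1{H_{11}},\qquad M_{12}=-\frac{H_{12}}{H_{11}},\qquad M_{22}=-H_{22}+\frac{H_{12}^2}{H_{11}} .
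$$
Therefore
$$
M_{22}-\rho^2\frac{M_{12}^2}{M_{11}}=-\Big(H_{22}-\bar\rho^2\frac{H_{12}^2}{H_{11}}\Big),
$$
so $\Lambda_\rho(M)$ has the sign of $-\Lambda_{\bar\rho}(H)$.

Suppose that $\psi$ touches $g^*$ at $(\lambda_1,z_1)\in O^*$. Then $x_1:=\xi(\lambda_1,z_1)$ equals $\psi_\lambda(\lambda_1,z_1)$, and $\psi^*(x_1,z_1)=g(x_1,z_1)$.

Assume that $\psi$ touches from below and that $\Lambda_{\bar\rho}(H)>0$. Concavity of $g^*$ in $\lambda$ gives $H_{11}\le0$, and after lowering $\psi$ slightly we may assume $H_{11}<0$. For $(x,z)$ near $(x_1,z_1)$, the minimizer in $\psi^*$ is near $\lambda_1$. By \eqref{inverse}, $\psi^*$ touches $g$ from above. This is impossible, since $\Lambda_\rho(M)<0$.

Assume that $\psi$ touches from above and that $\Lambda_{\bar\rho}(H)<0$, so that $H_{11}<0$. The convex function $\lambda\mapsto\lambda x_1-g^*(\lambda,z_1)$ then has a strict minimum at $\lambda_1$. So for $(x,z)$ near $(x_1,z_1)$, the minimum in \eqref{inverse} is attained near $\lambda_1$, and $\psi^*$ touches $g$ from below. This is impossible, since $\Lambda_\rho(M)>0$.

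\step2 We bound the optimal control. Let $O$ be a disc whose closure is interior to the rectangle. The points $(\lambda,z)$ with $(\xi(\lambda,z),z)\in\cl(O)$ form a compact subset of $O^*$, because $g$ is locally Lipschitz. Since $0<\bar\rho<1$, part (i) applies to $g^*$. So there is $K\ge1$ such that $\xi$ is locally $K$-Lipschitz in $z$ near this compact set.

Let a quadratic $\varphi$, with Hessian $M$, touch $g$ from above at $(x_1,z_1)\in O$. Put $\lambda:=\varphi_x(x_1,z_1)$. Then $\xi(\lambda,z_1)=x_1$, and for small $k\neq0$ we can write $\xi(\lambda,z_1+k)=x_1+\theta_kk$ with $|\theta_k|\le K$. From $g\le\varphi$ we get
$$
g^*(\lambda,z_1)-g^*(\lambda,z_1+k)\le k\varphi_z(x_1,z_1)+\tfrac12k^2\big(M_{11}\theta_k^2+2M_{12}\theta_k+M_{22}\big).
$$
Add these inequalities for $k$ and $-k$, and recall from Step 1 that $g^*$ is concave in $z$. This gives the first of the inequalities
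\begin{equation}\label{bounded}
\max_{|\theta|\le K}(M_{11}\theta^2+2M_{12}\theta+M_{22})\ge0,\qquad \max_{|\theta|\le K}(M_{11}+2M_{12}\theta+M_{22}\theta^2)\ge0 .
\end{equation}
The second follows by exchanging the variables and enlarging $K$.

Let $K':=2K/|\rho|$ and $\beta:=|\rho M_{12}|$. We claim that
\begin{equation}\label{claim}
M_{11}\theta^2+2\beta\theta+M_{22}\ge0\quad\text{for some }\theta\in[1/K',K'] .
\end{equation}
If $M_{11}\ge0$, then $\theta=K'$ works by \eqref{bounded}. If $M_{22}\ge0$, then $\theta=1/K'$ works. Otherwise $p:=-M_{11}$ and $q:=-M_{22}$ are positive. Extremality gives $pq\le\beta^2$, and \eqref{bounded} gives $p,q\le K'\beta$. So the interval $[q/\beta,\beta/p]$ is nonempty and meets $[1/K',K']$. On this interval the polynomial in \eqref{claim} equals $\theta(\beta-p\theta)+(\beta\theta-q)\ge0$.

By \eqref{claim} and $\rho$-concavity, $g$ is a viscosity solution on $O$ of the uniformly elliptic equation
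\begin{equation}\label{unif}
\max_{1/K'\le|\theta|\le K'}\Lc_\theta g=0 .
\end{equation}
By (R1), $g$ is locally $C^{2,\alpha}$, and so it satisfies \eqref{pde} pointwise.

\step3 We show that the second derivatives do not vanish. Let $d:=(g(\cdot+k,\cdot)-g)/k$. By \eqref{unif}, at each point $D^2d$ is either zero, or has eigenvalues of opposite signs whose ratio is bounded independently of $k$. So the maps $(d_x,-d_z)$ are quasiregular with a common constant. By (R3), their limit $(g_{xx},-g_{xz})$ is constant or open on $O$. If $g_{xx}$ vanished at a point, this map could not be open, because $g_{xx}\le0$. Then $g_{xx}\equiv0$ on $O$, contrary to strict concavity. Thus $g_{xx}<0$, and likewise $g_{zz}<0$.

The linearization of $g_{xx}g_{zz}-\rho^2g_{xz}^2$ along $g$ has determinant $(1-\rho^2)g_{xx}g_{zz}>0$. Analyticity follows from (R2).
\end{proof}

\subsection{Strict concavity of the value function}

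We need two local lemmas about segments on which a function is affine. The first is false for $\rho=0$, as the function $xz$ shows.

\begin{Lemma}\label{lem:strip}
If a $\rho$-concave function $g$ is affine on an open horizontal segment, then both one-sided derivatives $\partial_z^\pm g$ are constant on this segment.
\end{Lemma}

\begin{proof}
We may assume that the segment is $I\times\{0\}$ and that $g$ vanishes on it. As $k\downarrow0$, the $\rho$-concave functions $g(x,kz)/k$ converge locally boundedly on $I\times(0,\infty)$ to $z\,h(x)$, where $h:=\partial_z^+g(\cdot,0)$. So $h$ is concave, and $\theta^2zh''+2\rho\theta h'\le0$ in distributions for all $\theta$. Dividing by $|\theta|$ and letting $\theta\to0$ from either side gives $h'=0$. The left derivative is treated by reflection.
\end{proof}

\begin{Lemma}\label{lem:tip}
No function $g$ which is $\rho$-extremal near $[-1,1]^2$ satisfies, on this square,
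$$
g(x,0)=0\ \text{ for }x\le0,\qquad g\le0\ \text{ on }\{x\le0\},\qquad g<0\ \text{ on }[0,1]^2\setminus\{(0,0)\}.
$$
\end{Lemma}

\begin{proof}
Suppose that $g$ is such a function. Fix an integer $n\ge2$ with $(n-1)/n\ge|\rho|$, so that $-x^nz^n$ is $\rho$-concave on the positive quadrant. Consider a rectangle $[-h,h]\times[-k,k']$ in the square, and numbers $\alpha,\beta\ge0$. Suppose that $g\le\alpha$ on its boundary, and that $g\le-\beta$ on its top and right sides. Comparing $g$ with $\alpha-\beta\big(\frac{x+h}{2h}\big)^n\big(\frac{z+k}{k+k'}\big)^n$ by Lemma \ref{lem:comp}, we obtain
\begin{equation}\label{barrier}
0=g(0,0)\le\alpha-\beta\Big(\frac k{2(k+k')}\Big)^n .
\end{equation}
Choose $a\in(0,\frac12)$ such that $g(\cdot,1)<0$ on $[-2a,a]$. Then choose $\nu\in(0,1)$ such that $g(a,\cdot)<0$ on $[-\nu,1]$.

\step1 For each $k\in(0,\nu]$, the function $g(\cdot,-k)$ is positive somewhere in $(0,a)$. Otherwise \eqref{barrier} would fail on $[-a,a]\times[-k,1]$, with $\alpha=0$ and some $\beta>0$. By concavity, $g(\cdot,-k)$ has a first zero $b(k)\in[0,a)$. It is strictly increasing up to $b(k)$ and changes sign there. Hence $b$ is continuous. Moreover $b(0+)=0$, because $g(x,0)<0$ for $x>0$.

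\step2 We compare the two sides of the horizontal axis. Let
$$
O:=\{(x,z):-\nu<z<0,\ -2a<x<b(-z)\},\qquad \tilde g(x,z):=g(-a-x,-z/\nu).
$$
The function $\tilde g$ is $\rho$-extremal on $O$ and nonpositive on $\cl(O)$. By the choice of $a$ and $\nu$, it is strictly negative on the closed sides $x=-2a$ and $z=-\nu$. On the rest of $\partial O$, we have $g=0$. So $C\tilde g\le g$ on $\partial O$ for some $C>0$, and then on $O$ by Lemma \ref{lem:comp}.

\step3 For $k\in(0,\nu)$, set $\omega_k:=-g(-a/2,-k)$. Then $\omega_k>0$, and $\omega_k\to0$ as $k\to0$. Fix $h\in(0,a/2)$ and consider the rectangle $[-h,h]\times[-k,k/\nu]$. On its top side, Steps 1 and 2 give
$$
C\,g(x,k/\nu)=C\,\tilde g(-a-x,-k)\le g(-a-x,-k)\le-\omega_k .
$$
On its right side, $g\le-\omega_k/C$ for small $k$, since $g(h,0)<0$. On its left side, $g\le0$. On its bottom side, $g\le2h\omega_k/a$, by concavity in $x$ and because $g(x,-k)\le0$ for $x\le0$. Now \eqref{barrier} gives
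$$
0\le\omega_k\Big[\frac{2h}a-\frac1C\Big(\frac\nu{2+2\nu}\Big)^n\Big].
$$
The constants $a,\nu,C$ do not depend on $h$, so this is false for small $h$.
\end{proof}

\begin{Proposition}\label{prop:strict}
Under {\rm(A1)--(A3)}, $v$ is strictly concave in each variable on $D$.
\end{Proposition}

\begin{proof}
All lines and quadrants below are intersected with $D$. Given an affine function $\ell$, consider a nonempty maximal open horizontal or vertical segment on which $v=\ell$. We call it an \emph{$\ell$-segment} if $v\le\ell$ on every line crossing it perpendicularly. By Lemma \ref{lem:strip} and separate concavity, it suffices for this that $v\le\ell$ near one of its points. For the same reason, if the proposition fails, then there is an $\ell$-segment $\Sigma$ for some $\ell$. Both slopes of $\ell$ are positive by Lemma \ref{lem:boundary}(ii), so all $\ell$-segments are bounded by Lemma \ref{lem:boundary}(i).

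Set $g:=v-\ell$ and $e:=\bar U-\ell\le g$. The derivative $e_x=U'(x+R(z))-\ell_x$ is strictly decreasing in each variable, so it is nonzero at some point of $\Sigma$. If it is positive there, we reverse the orientation of both axes. In the resulting coordinates, $e_x$ is again strictly decreasing in each variable, and $e_x=-\delta<0$ at some point of $\Sigma$.

Let $T$ be the right or upper endpoint of $\Sigma$, and take it as the origin. Then $e_x\le-\delta$ near $T$ and on the quadrant $Q:=\{x\ge0,z\ge0\}$.

\step1 We show that $T\in\Cc$. Otherwise $e(T)=g(T)=0$, by Proposition \ref{prop:value}. For small $h>0$ the point $(-h,0)$ lies in $\cl(D)$, and $e(-h,0)\ge\delta h$. But this point lies on $\Sigma$, or is a limit of points on lines crossing $\Sigma$ perpendicularly. So $g(-h,0)\le0$, a contradiction.

In particular $T\in D$. By concavity and continuity, $g\le0$ on both axes.

\step2 We show that $g\le0$ on $Q$, and that
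\begin{equation}\label{quadrant}
g(x,0)<0\text{ for all }x>0\quad\Longrightarrow\quad g<0\text{ on }Q\cap\{x>0\}.
\end{equation}
For $(x,z)\in Q$, the horizontal segment from $(0,z)$ to $(x,z)$ lies in $D$, in either orientation. Hence $e(x,z)\le e(0,z)-\delta x\le-\delta x$. Lemma \ref{lem:paste} with $\psi=\ell$ gives $g\le0$ on $Q$.

Under the hypothesis of \eqref{quadrant}, take any small $x_1>0$. By concavity there is $\delta'\in(0,\delta]$ with $g(x,0)\le-\delta'(x-x_1)^+$ for $x\ge0$. Lemma \ref{lem:paste}, with the concave function $\psi=\ell-\delta'(x-x_1)^+$, gives $g<0$ on $Q\cap\{x>x_1\}$. This proves \eqref{quadrant}.

\step3 By maximality of $\Sigma$, we have $g<0$ on the open half-axis which prolongs it. Suppose that $g<0$ on the other open positive half-axis as well. Then $g<0$ on $Q\setminus\{T\}$ by \eqref{quadrant}. Since $g$ is $\rho$-extremal near $T$, this contradicts Lemma \ref{lem:tip}, with the variables exchanged if $\Sigma$ is vertical.

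So, by concavity, $g$ vanishes on a segment which leaves $T$ in the positive direction, perpendicularly to $\Sigma$. By Step 2 and the definition of $\Sigma$, we have $g\le0$ near its interior points. These points therefore lie on a new $\ell$-segment, to which Steps 1 and 2 apply with the same orientation. Repeating the argument gives an infinite staircase, going alternately up and to the right, on which $g=0$. But \eqref{quadrant}, applied at the end of a horizontal step, shows that $g<0$ inside the next horizontal step. This contradiction proves the proposition.
\end{proof}

\subsection{The sign of the mixed derivative}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
By Lemma \ref{lem:paste}, Proposition \ref{prop:strict} and Theorem \ref{thm:pde}, $v$ is analytic on $\Cc$, with $v_{xx},v_{zz}<0$ and $v_{xx}v_{zz}=\rho^2v_{xz}^2$. At a point of $D\setminus\Cc$, the separately concave function $v$ is touched from below by the $C^1$ function $\bar U$. So its partial derivatives exist there and equal those of $\bar U$. Thus $v_x$ and $v_z$ exist everywhere. They are continuous, because derivatives of convergent concave functions converge at points where the limit is differentiable.

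It remains to exclude a connected component $O$ of $\Cc$ on which $v_{xz}>0$. On such a component, $d:=v_x-\bar U_x$ is strictly increasing in $z$. Recall that $d=0$ on $D\setminus\Cc$.

\step1 We show that $d>0$ on $O$. From $(x,z)\in O$, move down to the first point $(x,z_1)\in\partial O$. There $v=\bar U$. For $z'\in(z_1,z)$ and $h>0$,
$$
\bar U(x+h,z')\le v(x,z')+h\,v_x(x,z')\le v(x,z')+h\,v_x(x,z).
$$
Letting $z'\downarrow z_1$ shows that $\bar U(x,z_1)$ is finite and that $\bar U(x+h,z_1)-\bar U(x,z_1)\le h\,v_x(x,z)$. Let $h\downarrow0$. Since $U'$ is strictly decreasing, we get $v_x(x,z)>U'(x+R(z))$.

\step2 Fix $(x_0,z_0)\in O$, and let $\ell$ be the tangent plane of $v$ there. Within $O$, the function $v-\bar U$ increases to the right and $d$ increases upwards. Both vanish on $D\cap\partial O$. Hence $O$ contains the half-lines going right and up from $(x_0,z_0)$, and
\begin{equation}\label{halflines}
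v_x(x_0,z)\ge\ell_x>0\ \text{ for }z\ge z_0,\qquad v_z(x,z_0)\ge\ell_z>0\ \text{ for }x\ge x_0 .
\end{equation}
For $(x,z)\in D$ with $x\le x_0$ and $z\ge z_0$, separate concavity gives
$$
\bar U(x,z)\le v(x_0,z)+(x-x_0)\,v_x(x_0,z)\le\ell(x,z).
$$
Taking $x=1-R(z)$ for large $z$, we deduce that $R(z)\le C(1+z)$ for some $C$ and all $z$. Then $U(x+C(1+z))$ is a concave majorant of $\bar U$, and so of $v$. For large $x$, \eqref{halflines} yields
$$
\tfrac12z_0\,\ell_z\le v(x,z_0)-v(x,z_0/2)\le U\big(x+C(1+z_0)\big)-U(x).
$$
The right side tends to zero as $x\to\infty$, because $U'(\infty)=0$. This is a contradiction.
\end{proof}

\section{Optimal strategy}\label{sect:strategy}

By Theorem \ref{thm:reg},
\begin{equation}\label{square}
\Lc_\theta v=-|v_{xx}|\,(\theta-\theta^*)^2\qquad\text{on }\Cc .
\end{equation}

\subsection{Existence}

\begin{proof}[Proof of Theorem \ref{thm:opt}{\rm(i)}]
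We may assume that $(x,z)\in\Cc$, where $z=S(y)$. Let $\tau_n\uparrow\tau^*$ be the exit times of $(X^*,Z)$ from relatively compact open sets increasing to $\Cc$. They are finite, since $Z_t\to0$. On $[0,\tau^*)$, the process $X^*$ is a continuous local martingale with $X^*\ge-\sup_tY_t>-\infty$. By the Dambis--Dubins--Schwarz theorem, its quadratic variation stays finite and it converges at $\tau^*$. Thus $(X^*,\tau^*)\in\Sc(x,y)$.

The point $(X^*_{\tau^*},Z_{\tau^*})$ lies in $\partial\Cc$, where $v=\bar U$. By Proposition \ref{prop:value},
$$
\zeta_n:=v(X^*_{\tau_n},Z_{\tau_n})\longrightarrow U(X^*_{\tau^*}+Y_{\tau^*})\quad\text{a.s.}
$$
It\^o's formula and \eqref{square} give $\E[\zeta_n]=v(x,z)$. By \eqref{hj}, and It\^o's formula for mollifications of $h_j$,
$$
\E[(\zeta_n-j)^+]\le\E[h_j(X^*_{\tau_n},Z_{\tau_n})]\le h_j(x,z).
$$
So $(\zeta_n^+)_n$ is uniformly integrable, and Fatou's lemma gives $\E[U(X^*_{\tau^*}+Y_{\tau^*})]\ge v(x,z)=V(x,y)$.
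\end{proof}

\subsection{Uniqueness and absence of lotteries}

\begin{proof}[Proof of Theorem \ref{thm:opt}{\rm(ii)}]
We pass to the limit in \eqref{ito}, with $g=v$, and this time we keep $A$. The integrands in \eqref{loss} are nonnegative. On $\Cc$, the second derivatives of $v^\eps(\cdot+\delta,\cdot)$ converge to those of $v$ as $\eps\to0$ and then $\delta\to0$. For the jumps, a differentiable concave function $k$ satisfies
$$
k(a)+k'(a)(b-a)-k(b)\ge2k\big(\tfrac{a+b}2\big)-k(a)-k(b).
$$
Fatou's lemma, as $\eps\to0$, $n\to\infty$ and $\delta\to0$ in this order, therefore gives
$$
\E[A^1+A^2+A^3]\le v(x,z)-\E[U(X_\tau+Y_\tau)]=0,
$$
where, using \eqref{square},
\begin{align*}
A^1&:=\frac12\int_0^\tau(\1_\Cc|v_{xx}|)(X_{t-},Z_t)\Big\{\big(\phi_t-\theta^*(X_{t-},Z_t)\tilde\sigma(Z_t)\big)^2dt+d[N]^c_t\Big\},\\
A^2&:=\sum_{t\le\tau,\ \Delta X_t\ne0}\Big\{2v\Big(\frac{X_{t-}+X_t}2,Z_t\Big)-v(X_{t-},Z_t)-v(X_t,Z_t)\Big\},\\
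A^3&:=\1_{\{\tau<\infty\}}\big(\1_\Cc(v-\bar U)\big)(X_\tau,Z_\tau).
\end{align*}
These variables are nonnegative, so they vanish a.s. Every term of $A^2$ is positive by strict concavity, so $X_{\cdot\wedge\tau}$ has no jump. Since $A^1=0$, we have $N=0$ and $X$ solves \eqref{feedback}, until $\tau$ or the first exit from $\Cc$. Pathwise uniqueness gives $X=X^*$ on $[0,\tau\wedge\tau^*]$. Finally $A^3>0$ on $\{\tau<\tau^*\}$, so this event is null.
\end{proof}

\subsection{Vanishing correlation}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Let $h_j$ be the functions in \eqref{hj} for the correlation $\rho_0$. They are $\rho$-concave for $|\rho|\le|\rho_0|$. So the first bound of Lemma \ref{lem:upper} holds at correlation $\rho$ with these same functions, and (A3) follows. By Proposition \ref{prop:value}, $V_\rho$ is nondecreasing in $|\rho|$.

Let $f:=\bar U\wedge j$. We have $\bar U^\rho\le f^\rho+h_j$ and $f^0\le\bar U^0$, where the superscript $0$ denotes the envelope for $\rho=0$. It therefore suffices to show that $\limsup_{\rho\to0}f^\rho\le f^0$.

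Let $g$ be the mollification at scale $\delta$ of $f^0(\cdot+2\delta,\cdot+2\delta)$. It is smooth near $\cl(D)$ and separately concave. On $D$ it dominates both $f$ and the constant $c:=U(\delta)\wedge j$. On the bounded set $O:=D\cap\{z<K,\ x+R(K)<K'\}$, consider
$$
\psi:=g+(j-c)\Big(\frac zK+\frac{x+R(K)}{K'}\Big)+\eta\Big(\sup_{P\in O}|P|^2-x^2-z^2\Big),\qquad\eta>0 .
$$
Then $\psi\ge f$ on $O$, and $\psi\ge j\ge f^\rho$ on $D\cap\partial O$. Since $\psi_{xx},\psi_{zz}\le-2\eta$ and $\psi_{xz}$ is bounded, $\psi$ is $\rho$-concave for small $|\rho|$. For such $\rho$, Lemma \ref{lem:paste} gives $f^\rho\le\psi$ on $O$. Let successively $\rho\to0$, $\eta\to0$, $K'\to\infty$, $K\to\infty$ and $\delta\to0$.

For the last statement, let $x>0$ and $j>U(x)$. For any admissible $(X,\tau)$,
$$
U(X_\tau+Y_\tau)\wedge j\le U(x+Y_\tau)+\big(U'(x)(X_\tau-x)^+\big)\wedge\big(j-U(x)\big).
$$
Applying this to the optimal strategy, we get
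$$
\E\Big[\big(U'(x)(X^\rho_{\tau^\rho}-x)^+\big)\wedge\big(j-U(x)\big)\Big]\ge V_0(x,y)-m(x,y)-h_j(x,S(y)).
$$
The right side does not depend on $\rho$, and it is positive for large $j$.
\end{proof}

\section{Appendix: utilities of power growth}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Normalize $S'(1)=1$. Then $S'(y)\le y^{-\gamma}$ for $y\le1$, and $S'(y)\ge y^{-\gamma}$ for $y\ge1$. Since $\gamma<1$, (A1) holds.

Choose $b\in(a,1)$ with $b<1-\gamma$. Let $(X,\tau)\in\Sc(x,y)$, and set $\Xi:=1+X+Y$ and $s:=\Xi/Y$. We have $d[\Xi]^c\ge(1-\rho^2)\sigma^2Y^2dt$, and the function $w\mapsto w^b$ is concave. By It\^o's formula, up to time $\tau$, the process $\Xi^b+KY^b$ is the sum of a local martingale, a nonincreasing process, and a drift whose rate is at most
$$
\tfrac12b\,\sigma^2Y^b\Big[\gamma s^{b-1}-(1-b)(1-\rho^2)s^{b-2}-K(1-b-\gamma)\Big].
$$
The sum of the first two terms in the bracket is bounded above for $s>0$. So for a large $K$, independent of the strategy, the stopped process is a nonnegative supermartingale. Hence $\E[(X_\tau+Y_\tau)^b]\le(1+x+y)^b+Ky^b$. As $b>a$, (A3) follows.
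\end{proof}

\end{document}
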